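# Arity, Labels or Degree:

Claude

*Autonomous unpublished manuscript*

# Solving MAP Relaxations in a Near-Optimal Number of Rounds

## Abstract

Guarantees for message passing on the linear programming (LP) relaxation of maximum a-posteriori (MAP) inference deteriorate with the arity $a$ of the factors, the number $k$ of labels, and the degree $\Delta$ of the variables. We show that, up to logarithms, only the smallest of the three matters. For any model with finite scores, our algorithm reduces the duality gap to $\epsilon$ times the total score range in
$$O\big(\min\{a,k,\Delta\}\,\epsilon^{-1}\log k\,\log(ak/\epsilon)\big)$$
rounds, whatever the size of the model. Each round solves one concave subproblem per factor and sends at most $k$ numbers in each direction of each edge.

We also prove unconditional lower bounds. Each of the three terms in the minimum is optimal up to logarithms when the other two parameters may be polynomially large in it and in $1/\epsilon$. This holds even with messages of unlimited size. The bound in $k$ also holds for protocols with a central coordinator and polynomial communication. For pairwise models with $k\ge5$, the optimal number of rounds is $\Theta(\epsilon^{-1}\log k)$.

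## 1 Introduction

Dual decomposition solves the LP relaxation of a graphical model by letting each factor optimize on its own and exchange messages with its variables. The model may contain global factors, such as cardinality potentials, whose tables are too large to write down. The basic measure of efficiency is the number of rounds of exchange. The dependence of this number on the accuracy is often $1/\epsilon$, but the hidden constants can be enormous for exactly the models that motivate decomposition.

Meshi, Mahdavi and Schwing [14] addressed these constants by making the primal, the dual, or both strongly convex. The bias of their primal regularizer is independent of the size of the factors. Their dual regularizer enforces agreement only softly, and they credit this for its success on a segmentation model with a global factor. However, their guarantee for the dual regularizer is exponential in the arity. Their work thus raises two questions. When is soft agreement with a large factor enough? Can any regularizer give a rate that is independent of the size of the factors?

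In this paper we answer both. Our algorithm keeps strong convexity on both sides, but each edge of the factor graph chooses its own amount during the run. After $T$ rounds, the disagreement is $\tilde O(1/T)$ on essentially every edge, where tildes hide logarithmic factors. Such uniform agreement can be made exact at a cost proportional to $\min\{a,k,\Delta\}$. In particular, arbitrary finite-valued global factors cost only logarithmic factors in rounds, provided the variables have boundedly many labels or bounded degree.

We then show that the cost $\min\{a,k,\Delta\}$ is inherent. The lower bounds are information-theoretic, so they cover every choice of smoothing, step size and message format. They also show that no rate can be entirely independent of the number of labels, even for pairwise models.

## 2 Related Work

Accelerated gradient on the soft-max dual [17], its quadratic counterpart [14], and augmented Lagrangian methods [13] all converge at rate $O(1/\epsilon)$. Lee et al. [11] accelerate coordinate updates for pairwise models. To our knowledge, all published bounds for general factors grow at least polynomially with the arity.

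Trevisan [21] observed that relaxations of constraint satisfaction can be treated as positive LPs, and our repair step uses the same monotonicity. For positive LPs, see Diakonikolas and Kornowski [7] and the references there. Bounds in that setting depend on the logarithm of the number of LP variables, which for a global factor is linear in the arity. Awerbuch et al. [4] have a similar linear dependence on path length for distributed flows.

The closest work to our upper bound is Sherman's area convexity [20], which gives accelerated rates for $\ell_\infty$ residuals, and its extension by Chen et al. [6]. We need such a guarantee in total variation on each edge, for black-box factors, and with no dependence on the size of the model. We obtain it by combining optimistic updates [15], the be-the-leader argument [9], box constraints on prices [5], and a doubling rule. One further step is modeled on the pathwise proof of Doob's inequality [1].

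Lower bounds of order $1/\epsilon$ based on distances in the network are known in distributed optimization [18]. Graphs of large girth are a standard tool against local algorithms [10], and graph covers are known to describe the MAP relaxation [16]. Our communication bound uses round elimination [19], which has also been applied to allocation problems [2]. Its hard instances are reminiscent of hidden pointer chasing [3]. Our contribution on this side is a set of models that force the product $\min\{a,k,\Delta\}/\epsilon$.

## 3 Problem Formulation

Variable $i$ has $k_i\le k$ labels, where $k\ge2$, and belongs to $\Delta_i$ factors, where $1\le\Delta_i\le\Delta$. Factor $r$ has $|r|\le a$ variables and a finite score function $\theta_r$. Unary scores count as factors. We discard constant factors and shift the others so that $\min\theta_r=0$. Let $w_r=\max\theta_r$ and $W=\sum_rw_r$. An *edge* is a pair $e=(r,i)$ with $i\in r$.

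Let $\Delta^\times$ be the set of all collections $\mu$ consisting of a distribution $\mu_r$ for each factor and a distribution $\nu_i$ for each variable. For $e=(r,i)$, write $p_e$ for the marginal of $\mu_r$ on $i$. The relaxation is
$$f^*=\max_{\mu\in\mathcal M_L}f(\mu),\qquad f(\mu)=\sum_r\langle\theta_r,\mu_r\rangle,\qquad \mathcal M_L=\{\mu\in\Delta^\times:\ p_e=\nu_i\ \ \forall e=(r,i)\}.\tag{1}$$
Every choice of dual variables $\delta$ gives an upper bound:
$$g(\delta)=\max_{\mu\in\Delta^\times}\Big(f(\mu)-\sum_e\langle\delta_e,p_e-\nu_i\rangle\Big)\ \ge\ f^*.\tag{2}$$
A point $\mu\in\mathcal M_L$ is *$\epsilon$-accurate* if $f(\mu)\ge f^*-\epsilon W$. The *width* of the model is
$$\max_{e=(r,i)}\min\{|r|,k_i,\Delta_i\}\ \le\ \min\{a,k,\Delta\}.\tag{3}$$

We consider two kinds of algorithms. In both, $\theta_r$ is initially known only to factor $r$.

- A *local algorithm* sends messages along the edges. After $T$ rounds, $\nu_i$ can depend only on the scores within distance $T$ of $i$ in the factor graph.
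- In a *blackboard protocol*, all factors simultaneously publish $B$ bits in each round. The marginals $\nu_i$ are computed from the published bits.

In the lower bounds we allow randomness, unlimited computation and knowledge of the whole graph. We require only the variable marginals as output, and accuracy only in expectation.

## 4 Choosing Strong Convexity Locally

In this section we first obtain approximate agreement on the edges (Section 4.1), and then turn it into a feasible solution (Section 4.2).

### 4.1 Soft Agreement on Every Edge

Small average disagreement is not enough for a global factor, since a single bad edge can destroy its whole score. Algorithm 1 therefore gives each edge a weight $y_e$. The edge accumulates its disagreement in a vector $D_e$. When $\|D_e\|_1$ reaches
$$\Lambda=48\ln(2k),$$
the edge doubles its weight and starts a new *epoch*. Below, $H$ is the entropy and vector operations act on each label separately.

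---
**Algorithm 1** Message passing with edge weights $y_e^0>0$

---
To *start an epoch* on $e=(r,i)$, set $D_e=0$, $\pi_e=0$ and $m_e=\max\{1/k,\ p_e+\nu_i\}$.

Initially all distributions are uniform, $y_e=y_e^0$, $\delta_e=\tau_e=0$, and every edge starts an epoch. For $t=1,\dots,T$:

1. Each edge sets $\sigma_e=(D_e+p_e-\nu_i)/m_e$, clipped to $[-1,1]$. It then updates $\delta_e\leftarrow\delta_e+y_e\sigma_e$ and $\tau_e\leftarrow\tau_e+y_e\pi_e$.
2. Each factor chooses $\mu_r$ to maximize $\ t\langle\theta_r,\mu_r\rangle+\sum_{i\in r}\big(10y_eH(p_e)-\langle\delta_e+\tau_e,p_e\rangle\big)$.
3. Each variable chooses $\nu_i$ to maximize $\ \sum_{r\ni i}\big(10y_eH(\nu_i)+\langle\delta_e-\tau_e,\nu_i\rangle\big)$.
4. Each edge sets $D_e\leftarrow D_e+p_e-\nu_i$ and $m'=\max\{m_e,\ p_e+\nu_i\}$. It then sets $\pi_e\leftarrow1-m_e/m'$ and $m_e\leftarrow m'$.
5. If $\|D_e\|_1\ge\Lambda$, the edge doubles $y_e$ and starts an epoch.

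Return the average $\bar\mu$ of the $T$ iterates, and $\bar\delta=\delta/T$.

---

The primal strong convexity is the entropy of the edge marginals, with weight proportional to $y_e$. The dual strong convexity is a quadratic term with coefficient $m_e/y_e$, which produces the price $y_e\sigma_e$. The scale $m_e$ tracks the largest mass that each label has held in the epoch. The surcharge $\pi_e$ makes the primal side pay whenever this scale grows.

We obtain the following guarantee (see Appendix A). It requires no bound on the optimal dual solution.

**Theorem 1.** *Let $J_e$ be the number of times that $y_e$ is doubled before round $T$. Then*
$$T\big(g(\bar\delta)-f(\bar\mu)\big)\le\Lambda\sum_ey_e^0\big(1-2^{J_e-1}\big),\tag{4}$$
$$\|\bar p_e-\bar\nu_i\|_1\le(J_e+1)(\Lambda+2)/T\qquad\text{for every edge }e=(r,i).\tag{5}$$

The left side of Eq. (4) is at least $-TW$, so the weights cannot double often. For example, with $E$ edges and $y_e^0=W/E$, every edge has disagreement $O(\log k\,\log(2ET)/T)$.

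**Optimization** Both ends of an edge can keep a copy of its state, so a round consists of exchanging $p_e$ and $\nu_i$. Step 3 is a soft-max.

The objective in step 2 depends only on the score and the edge marginals of $\mu_r$. These range over a polytope of dimension at most $1+ak$. Linear optimization over that polytope amounts to maximizing $\theta_r$ plus unary terms, which is the oracle used by the Frank-Wolfe algorithm of [14]. Given this oracle and rational scores, step 2 can be approximated in polynomial time, with an output of polynomial bit length [8]. Appendix A shows that approximate solutions suffice. The algorithm can therefore also run as a blackboard protocol with polynomial $B$.

### 4.2 From Soft to Exact Agreement

A disagreement can be repaired at either end of an edge. The factor can discard the mass that exceeds the variable's marginal, at a cost proportional to $|r|$. Alternatively, the variable can raise its marginal to cover all its factors and then renormalize, at a cost proportional to $\min\{k_i,\Delta_i\}$. A factor pays this second cost only once, however many variables it has. This gives our main upper bound (see Appendix B).

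**Theorem 2.** *Let the model have width at most $M$, and put $\eta=(\Lambda+2)\log_2(2ak^2T^2)/T$. Algorithm 1, followed by two more rounds, yields $\hat\mu\in\mathcal M_L$ with the following guarantees.*

*(a) If $y_e^0=w_r/(k|r|)$, then $g(\bar\delta)-f(\hat\mu)\le3M\eta W$. If every variable satisfies $\min\{k_i,\Delta_i\}\le M$, then $W$ can be replaced by $f^*$.*

*(b) If $y_e^0=w_r$, then $g(\bar\delta)-f(\hat\mu)\le2a\Lambda W/T$.*

The width is at most $k$. Hence part (a) gives an $\epsilon$-accurate solution, together with a dual certificate, in $O(M\epsilon^{-1}\log k\,\log(ak/\epsilon))$ rounds. For binary variables, as in the segmentation model of [14], it gives a multiplicative $(1-\epsilon)$-approximation of $f^*$ in $O(\epsilon^{-1}\log(a/\epsilon))$ rounds.

## 5 Lower Bounds

We now show that the dependence on the width cannot be improved by more than logarithms. Throughout this section $0<\epsilon\le1/9$, and $M\ge2$ is a power of two. Every hard model has scores in $\{0,1\}$ and an assignment that maximizes all factors at once. The relaxation is therefore tight, with $f^*=W$.

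**Theorem 3.** *Every $\epsilon$-accurate local algorithm needs more than $M/\big(18\,\epsilon\log_2(2M/\epsilon)\big)$ rounds on each of the following classes:*

*(i) models with arity at most $M+1$, degree at most $2M+4$, and at most $2M/\epsilon$ labels;*

*(ii) models with $M$ labels, arity at most $M^2/\epsilon^2$, and degree at most $2M/\epsilon$.*

The proof hides the optimal assignment along a chain (Appendices C and D). A factor that knows one hidden value can narrow the next to two candidates, but different factors have different false candidates. The hidden values are thus learned only a few positions per round. Moving gradually from known to unknown positions is expensive, because the variables must cover all the false candidates at once.

These models are exponentially large. That is unavoidable with unlimited messages, since a graph on $N$ nodes can then be handled in $O(\epsilon^{-1}\log N)$ rounds by low-diameter clustering [10, 12]. With bounded messages, the bound in the number of labels holds on small graphs too, even if every node hears every message (see Appendix E).

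**Theorem 4.** *Consider models with $M$ labels, at most $2M/\epsilon$ factors with arbitrary tables, and at most $M^2/\epsilon^2$ variables. Every $\epsilon$-accurate blackboard protocol for them needs $\Omega\big(M/(\epsilon\log(BM/\epsilon))\big)$ rounds.*

This covers dual decomposition with any master algorithm and any factor oracle whose answers have polynomial length.

Finally, a logarithm of the number of labels is needed even at width two (see Appendix F). So the label-independent bias of quadratic smoothing [14] cannot lead to a label-independent rate.

**Theorem 5.** *For $k\ge5$, every $\epsilon$-accurate local algorithm needs $\Omega(\epsilon^{-1}\log k)$ rounds on pairwise models with at most $k$ labels and degree at most three.*

| Models | Upper bound | Lower bound | Lower bound holds for |
|---|---|---|---|
| Arity $O(M)$ | $\tilde O(M/\epsilon)$ | $\tilde\Omega(M/\epsilon)$ | local |
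| Degree $O(M)$ | $\tilde O(M/\epsilon)$ | $\tilde\Omega(M/\epsilon)$ | local |
| $M$ labels | $\tilde O(M/\epsilon)$ | $\tilde\Omega(M/\epsilon)$ | local and blackboard |
| Pairwise, $k\ge5$ | $O(\epsilon^{-1}\log k)$ | $\Omega(\epsilon^{-1}\log k)$ | local |

Table 1: Rounds needed for accuracy $\epsilon$. In the first three rows, the other two parameters and $B$ are polynomial in $M/\epsilon$.

## 6 Conclusion

We determined, up to logarithms, the number of rounds that the MAP relaxation needs as a function of its width and the accuracy. Soft agreement with a global factor is enough when its variables have few labels or small degree. When arity, labels and degree are all large, no regularizer avoids a polynomial cost.

Some questions remain. The bounds in the first three rows of Table 1 differ by up to three logarithmic factors. If $a$, $k$ and $\Delta$ are all of order $M$ and $\epsilon$ is small, our lower bound is only $\tilde\Omega(M+1/\epsilon)$. Our results count rounds rather than arithmetic operations, and we have not evaluated the algorithm experimentally.

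# Supplementary Material

## A Convergence of Algorithm 1

Let $y^t,\sigma^t,\pi^t$ be the values used in step 1 of round $t$, and let $\mu^t$ be the iterate produced in that round. We measure the movement on an edge by
$$\rho_e^t=\Big\|\sqrt{p_e^t}-\sqrt{p_e^{t-1}}\Big\|_2^2+\Big\|\sqrt{\nu_i^t}-\sqrt{\nu_i^{t-1}}\Big\|_2^2 .$$

**Lemma A.1.** *Fix an edge and one of its epochs, with rounds $s+1,\dots,u$. The epoch may be cut short at $T$. For any distributions $p,\nu$,*
$$\sum_{t=s+1}^u\Big(\langle\sigma^t,p^t-\nu^t\rangle+\langle\pi^t,p^t+\nu^t-p-\nu\rangle+5\rho^t\Big)\ \ge\ \Big\|\sum_{t=s+1}^u(p^t-\nu^t)\Big\|_1-\frac32-2\ln(2k).$$

*Proof.* Fix a label, and let all symbols, including $\rho^t$, refer to that coordinate. Put $d^t=p^t-\nu^t$. Let $D^t,m^t$ be the values after step 4 of round $t$, and let $D^s=0$ and $m^s$ be the values at the start of the epoch. Define
$$\phi_m(D)=\max_{|\sigma|\le1}\big(\sigma D-m\sigma^2/2\big).$$
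This function is convex in $D$, nonincreasing in $m$, zero at $D=0$, and at least $|D|-m/2$. Its derivative is $D/m$ clipped to $[-1,1]$.

*Prices.* Write $m=m^{t-1}$ and $\tilde D=D^{t-1}+d^{t-1}$, so that $\sigma^t=\phi_m'(\tilde D)$. Since $p^{t-1}+\nu^{t-1}\le m$, Cauchy-Schwarz gives
$$z:=|D^t-\tilde D|\le|p^t-p^{t-1}|+|\nu^t-\nu^{t-1}|\le2\sqrt{m\rho^t}+\rho^t.$$
At $D^t$, the function $\phi_m$ therefore exceeds its tangent at $\tilde D$ by at most
$$\int_0^z\min\{v/m,2\}\,dv=\max_{0\le c\le2}\big(cz-mc^2/2\big)\le4\rho^t.$$
At $D^{t-1}$ it lies above that tangent. Hence $\phi_m(D^t)-\phi_m(D^{t-1})\le\sigma^td^t+4\rho^t$. Since $m^t$ is nondecreasing, summing over the epoch gives
$$\sum_t(\sigma^td^t+4\rho^t)\ge|D^u|-m^{u-1}/2.\tag{6}$$

*Surcharges.* We have $\pi^{s+1}=0$. For $t\ge s+2$ we have $\pi^t=1-m^{t-2}/m^{t-1}\in[0,1]$, and
$$\pi^t(p^{t-1}+\nu^{t-1})=m^{t-1}-m^{t-2}.$$
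Also $p^{t-1}+\nu^{t-1}\le2(p^t+\nu^t)+2\rho^t$. Therefore
$$\sum_t\big(\pi^t(p^t+\nu^t)+\rho^t\big)\ge\frac{m^{u-1}-m^s}{2},\qquad\sum_t\pi^t\le\ln\frac{m^{u-1}}{m^s}\le\ln(2k).\tag{7}$$

Combine Eqs. (6) and (7) and sum over the labels. The coordinates of $m^s$ sum to at most $3$, and those of $p+\nu$ sum to $2$. ∎

**Proof of Theorem 1.** On $\Delta^\times$ define
$$\ell_t(\mu)=f(\mu)-\sum_ey_e^t\big(\langle\sigma_e^t,p_e-\nu_i\rangle+\langle\pi_e^t,p_e+\nu_i\rangle\big),$$
$$G_t(\mu)=\sum_{j=1}^t\ell_j(\mu)+10\sum_ey_e^t\big(H(p_e)+H(\nu_i)-2\ln k_i\big).$$
The last bracket lies in $[-2\ln k,0]$. Steps 2 and 3 say that $\mu^t$ maximizes $G_t$. The uniform point $\mu^0$ maximizes $G_0$, with value $0$.

At a maximizer all edge and variable marginals are positive, because entropy has infinite slope at zero. The Bregman divergence of $-H$ is $\mathrm{KL}(p\|p')\ge\|\sqrt p-\sqrt{p'}\|_2^2$. First-order optimality of $\mu^{t-1}$ thus gives
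$$G_{t-1}(\mu^t)\le G_{t-1}(\mu^{t-1})-10\sum_ey_e^{t-1}\rho_e^t.\tag{8}$$
Since $y_e^{t-1}\le y_e^t\le2y_e^{t-1}$, it follows that
$$G_t(\mu^t)\le\ell_t(\mu^t)+G_{t-1}(\mu^{t-1})-5\sum_ey_e^t\rho_e^t.$$
Sum over $t$ and use $G_T(\mu)\le G_T(\mu^T)$. For every $\mu\in\Delta^\times$ we get
$$\sum_t\big(\ell_t(\mu)-\ell_t(\mu^t)\big)+5\sum_{t,e}y_e^t\rho_e^t\le20\ln k\sum_ey_e^T.\tag{9}$$

Choose $\mu$ to attain $g(\bar\delta)$ in Eq. (2). The left side of Eq. (9) then equals $T(g(\bar\delta)-f(\bar\mu))$ plus one term for each epoch of each edge. That term is the weight of the epoch times the left side of Lemma A.1.

The first $J_e$ epochs of $e$ end with $\|D_e\|_1\ge\Lambda$, and their weights sum to $y_e^T-y_e^0$. The weights of all its epochs sum to less than $2y_e^T$. Hence
$$T\big(g(\bar\delta)-f(\bar\mu)\big)+\Lambda\sum_e(y_e^T-y_e^0)\le\big(20\ln k+3+4\ln(2k)\big)\sum_ey_e^T\le\frac\Lambda2\sum_ey_e^T.$$
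This is Eq. (4), since $y_e^T=2^{J_e}y_e^0$. Each of the $J_e+1$ epochs accumulates a vector of $\ell_1$ norm at most $\Lambda+2$, which gives Eq. (5). ∎

**Inexact steps** Suppose that $\mu^t$ maximizes $G_t$ only up to an error $\xi$. Replace the constant $10$ in the algorithm by $20$, and double $\Lambda$. Compare both $\mu^{t-1}$ and $\mu^t$ with the exact maximizer of $G_{t-1}$, and use $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. This yields Eq. (8) with an extra $2\xi$, and hence Eq. (4) with an extra $3T\xi$. If each factor and variable errs by at most $\sum_ey_e^0/T$, summed over its own edges, then Theorem 2 changes only by constant factors.

## B Guarantees for the Feasible Solution

We use two operations on the distribution of a factor.

*Completion.* Let $q\ge0$ be a measure on configurations whose marginals are at most given distributions $\nu_i$. The deficits all have the same total mass. Adding a scaled product measure with these deficits as marginals gives a distribution with marginals exactly $\nu_i$. The score does not decrease, since $\theta_r\ge0$.

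In particular, take uniform $\nu_i$ and put mass $1/k$ on the best configuration of each factor. Completion shows that $f^*\ge W/k$.

*Trimming.* Given vectors $\nu_i'\ge0$, multiply $\bar\mu_r(x_r)$ by $\prod_{i\in r}\min\{1,\nu_i'(x_i)/\bar p_e(x_i)\}$. The resulting marginals are at most $\nu_i'$. The mass removed is at most $\sum_{i\in r}\|(\bar p_e-\nu_i')_+\|_1$.

**Proof of Theorem 2(a).** Here $\sum_ey_e^0=W/k\le f^*$, and $f(\bar\mu)-g(\bar\delta)\le W\le kf^*$. So Eq. (4) gives
$$g(\bar\delta)-f(\bar\mu)\le\frac{\Lambda f^*}T,\qquad\sum_e2^{J_e}y_e^0\le2f^*+\frac{2kTf^*}\Lambda\le2kTf^*.\tag{10}$$
Call a factor *bad* if one of its edges has $2^{J_e}>ak^2T^2$, and *good* otherwise. Such an edge has $2^{J_e}y_e^0>kT^2w_r$. By Eq. (10), the values $w_r$ of the bad factors sum to at most $2f^*/T$. By Eq. (5), every edge of a good factor has disagreement at most $\eta$.

Call a variable *narrow* if $\min\{k_i,\Delta_i\}\le M$. For a narrow variable, let $\nu_i'$ be the coordinatewise maximum of $\bar\nu_i$ and the marginals $\bar p_e$ of its good factors. The added mass is at most $\eta$ per label, and also at most $\eta$ per factor. Thus $\|\nu_i'\|_1\le1+M\eta$. For any other variable let $\nu_i'=\bar\nu_i$. In both cases set $\hat\nu_i=\nu_i'/\|\nu_i'\|_1$.

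A bad factor takes the product of the $\hat\nu_i$. A good factor trims $\bar\mu_r$ to the $\nu_i'$, divides by $1+M\eta$, and completes to the $\hat\nu_i$. This takes two rounds: one to announce which factors are good, and one to return the $\nu'_i$.

Trimming removes mass only if the factor contains a variable that is not narrow. In that case $|r|\le M$ by the bound on the width, so at most $M\eta$ is removed. Therefore
$$f(\bar\mu)\le(1+M\eta)f(\hat\mu)+2f^*/T+M\eta W,$$
and the last term is absent when all variables are narrow. Since $f(\hat\mu)\le f^*$ and $(\Lambda+2)/T\le\eta$, Eq. (10) now gives
$$g(\bar\delta)-f(\hat\mu)\le2M\eta f^*+M\eta W,$$
again without the last term when all variables are narrow. Both claims follow, as $f^*\le W$. ∎

**Proof of Theorem 2(b).** Trim and complete every factor to the $\bar\nu_i$. By Eq. (5), this loses at most $\frac\Lambda T\sum_ey_e^0(J_e+1)$. Adding Eq. (4) bounds the gap by
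$$\frac\Lambda T\sum_ey_e^0\big(J_e+2-2^{J_e-1}\big).$$
The bracket is at most $2$ for every integer $J_e\ge0$, and $\sum_ey_e^0\le aW$. ∎

## C Two Chain Models

Let $n=M\lfloor1/(9\epsilon)\rfloor$, and let $K=2^h$ be the least power of two with $K\ge8n$. Then
$$\frac M{18\epsilon}\le n\le\frac M{9\epsilon},\qquad16\le K\le\frac{2M}\epsilon.$$
Every factor below scores $1$ on a set of configurations, called its *code*, and $0$ elsewhere. Its *loss* is the mass that $\mu_r$ puts outside the code. An average loss of $M/(8n)$ exceeds $\epsilon$.

Let $\mathbb F$ be the field with $K$ elements. Identify its additive group with $\{0,1\}^h$ so that $1=(1,0,\dots,0)$. A *walk* is a sequence in which each entry arises from the previous one by deleting the last bit and inserting an arbitrary first bit. For $s\ne0$, an *$s$-walk* is a walk multiplied entrywise by $s$. We use three properties:

- (W1) The $s$-walks of a given length are closed under addition.
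- (W2) In an $s$-walk, the entry after a zero is $0$ or $s$.
- (W3) For any position $j$ and any value, some $s$-walk takes that value at $j$ and vanishes at all positions up to $j-h$. To find it, extend backwards by shifting in zeros.

Both models have *sites* $1,\dots,n$ with values $z_j\in\mathbb F$. By convention, $z_0$ is the constant $0$.

### Small arity and degree

For $0\le l\le h-1$ and $c\in\{0,1\}$, define sets and invertible additive maps on bit vectors:
$$S_l=\{b:\ b_h=1,\ b_{l+1}=\dots=b_{h-1}=0\},\qquad U_c(b)=(b_{h-1}+cb_h,\ b_1,\dots,b_{h-2},\ b_h).$$
Then $|S_l|=2^l$. For $l\le h-2$, the set $S_{l+1}$ is the disjoint union of $U_0S_l$ and $U_1S_l$. Put $S=S_{\log_2M}$.

In the first model each site is one variable. There are $3n$ factors:

- For each $j\in\{0,M,\dots,n-M\}$ and $s\in S$, a factor checks that $(z_j,\dots,z_{j+M})$ is an $s$-walk.
- For each site and each $c$, a pairwise factor checks $z'=U_c(z)$. Both its ends are attached to that site, so in $\mathcal M_L$ both its marginals equal the site's marginal. These repeated ends disappear in Appendix D.

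**Lemma C.1.** *If $\mu\in\mathcal M_L$ and $\nu_n$ is uniform, then the average loss is at least $M/(6n)$.*

*Proof.* Let $\beta_j$ be the total loss of the two pairwise factors at site $j$. Then $2\nu_j(S_l)\le\nu_j(S_{l+1})+\beta_j$. Iterating up to $S_{h-1}$ gives $\nu_j(S)\le\beta_j+2M/K$.

Let $\alpha_s$ be the total loss of the $s$-walk factors. By (W2), an $s$-walk that ends at a nonzero value either starts at a nonzero value or takes the value $s$ after its start. Apply this to the $s$-walk factors in order:
$$1-\nu_n(0)\le\alpha_s+\sum_{j=1}^n\nu_j(s).$$
Summing over $s\in S$ shows that
$$\sum_s\alpha_s+\sum_j\beta_j\ge M\Big(1-\frac1K-\frac{2n}K\Big)\ge\frac M2.\qquad∎$$

### Few labels

Fix a surjective additive map $P:\mathbb F\to\{0,1\}^{\log_2M}$. In the second model, site $j$ consists of $K-1$ variables $(j,t)$, one for each nonzero $t\in\mathbb F$. Each has $M$ labels. A value $z_j$ is *encoded* by the labels $P(tz_j)$. The encodings of two distinct values agree on a fraction
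$$\lambda=\frac{K/M-1}{K-1}\le\frac1M$$
of the variables. For each $s\ne0$ there is one factor on all the variables. Its code consists of the encodings of a set $C_s\subseteq\mathbb F^n$.

**Lemma C.2.** *Suppose that, for every $s$, the first nonzero entry of each nonzero word of $C_s$ is $s$. Let $\mu\in\mathcal M_L$ have average loss $\alpha$, and put $A=\mathbb E_t\,\nu_{n,t}(0)$ for a uniform nonzero $t$. Then*
$$\frac{4n}M\,\alpha\ \ge\ \frac23-\frac{A-1/M}{1-\lambda}.$$

*Proof.* For $b\in\mathbb F$ define
$$\psi_j(b)=\frac{\mathbb E_t\,\nu_{j,t}(P(tb))-\lambda}{1-\lambda}.$$
The identity $K/M-K\lambda=1-\lambda$ gives
$$\sum_b\psi_j(b)=1,\qquad\psi_n(0)=\frac1K+\frac{A-1/M}{1-\lambda}.$$
Also $\psi_j(0)\ge-1$, so $\sum_{s\ne0}\psi_j(s)\le2$.

Fix the factor $s$, with loss $\alpha_s$. Let $q_j(b)$ be the mass it puts on codewords with $z_j=b$. Ignoring the mass outside the code, we have
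$$\mathbb E_t\,\nu_{j,t}(P(tb))\ge\lambda(1-\alpha_s)+(1-\lambda)q_j(b).$$
Hence $q_j(b)\le\psi_j(b)+\alpha_s/(M-1)$. Every word of $C_s$ is zero or contains $s$, so
$$1-\alpha_s\le q_n(0)+\sum_jq_j(s)\le\psi_n(0)+\sum_j\psi_j(s)+\frac{n+1}{M-1}\,\alpha_s.$$
Average over $s$. The claim follows from $\frac{n+M}{M-1}\le\frac{4n}M$ and $\frac1K+\frac{2n}{K-1}\le\frac1{16}+\frac4{15}\le\frac13$. ∎

## D Lower Bound for Local Algorithms

We prove Theorem 3. For class (i) we start from the first model. For class (ii) we start from the second, with $C_s$ the set of all $z$ such that $(0,z_1,\dots,z_n)$ is an $s$-walk. Lemma C.2 applies by (W2). By (W1), all codes are closed under addition.

**The instance** Every finite multigraph has finite covers of arbitrarily large girth. Take an $N$-fold cover of the graph joining sites to factors, with girth greater than $2T+2$. Each site and factor inherits the index and structure of its image. The resulting model lies in the stated class.

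Choose a value $x_v^*\in\mathbb F$ for each site $v$, uniformly and independently. Translate every code by $x^*$, or by its encoding in the second model. Then $x^*$ maximizes every factor.

**The last site is hidden** Fix a site $v$ of index $n$, a value $b\in\mathbb F$, and $T\le n/h$. We construct site values $z$ with $z_v=b$ that satisfy every untranslated factor within distance $T$ of $v$.

These factors and their sites form a tree, which we process outward from $v$. When a factor is reached, exactly one of its sites has a value.

- If that value is zero, extend it by zeros.
- If the factor is one of the pairwise factors, use $U_c$ or its inverse. The index does not change.
- Otherwise use (W3). From index $j$, this creates nonzero values only at indices above $j-h$.

A factor is preceded by at most $T-1$ others on its path from $v$. So it can be entered with a nonzero value only at an index of at least $n-(T-1)h\ge h$. The convention $z_0=0$ is therefore respected. Set $z=0$ on all remaining sites.

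Replacing $x^*$ by $x^*+z$ preserves its distribution and every score table within distance $T$ of $v$. It also adds $b$ to $x_v^*$. Since $b$ was arbitrary, $x_v^*$ is uniform given everything that the variables of $v$ can see.

**Averaging** Take the algorithm's output, with any feasible factor marginals, and translate it back by $x^*$. Average over the $N$ copies of each site and factor, and over all randomness.

By the covering property, the result is a point of $\mathcal M_L$ for the model of Appendix C. Its average loss is the algorithm's expected average loss. By the previous step, its marginals at site $n$ are uniform. Lemma C.1, or Lemma C.2 with $A=1/M$, shows that this loss is at least $M/(6n)>\epsilon$.

An $\epsilon$-accurate algorithm therefore needs $T>n/h\ge M/(18\epsilon\log_2(2M/\epsilon))$. ∎

## E Lower Bound for Blackboard Protocols

We prove Theorem 4, using the second model with no cover. Its size is as stated.

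**The instance** Factor $s$ holds a table $\Gamma_s$. To each string over $\mathbb F$ of length less than $n$, the table assigns a pair of the form $\{b,b+s\}$. A word $x\in\mathbb F^n$ is *consistent* with $\Gamma_s$ if $x_j\in\Gamma_s(x_1,\dots,x_{j-1})$ for all $j$. Let $C_s$ be the set of consistent words.

Draw $x^*\in\mathbb F^n$ uniformly. Given $x^*$, draw the tables independently and uniformly among those consistent with it. Then $x^*$ maximizes every factor. A word of $C_s$ that first differs from $x^*$ at position $j$ differs there by $s$. So Lemma C.2 applies after translation by $x^*$, with
$$A=\mathbb E_t\,\nu_{n,t}(P(tx_n^*))\in[0,1].$$
We call the expectation of $A$ the *payoff* of the protocol. For any positive word length, a protocol with no rounds has payoff $1/M$.

**Removing a round** Put $L=\lceil\log_2(256n^2KB)\rceil$. We claim that a protocol for words of length $n'>L$ yields one for words of length $n'-L$ with one round fewer. The payoff drops by at most $1/(16n)$.

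By averaging, we may assume that the given protocol is deterministic. We use the following notation:

- $X$ is the prefix of $x^*$ of length $L$.
- $Y_s$ is the part of $\Gamma_s$ on strings that begin with $X$, with that prefix removed.
- $Z$ consists of all the $Y_s$ and the rest of $x^*$.
- $\Pi_s$ is the first message of factor $s$, and $\Pi=(\Pi_s)_s$.

Then $Z$ is an instance of length $n'-L$ and is independent of $X$. Given $X$, the remaining parts of the tables are independent of one another and of $Z$. So the messages are independent given $(X,Z)$, and $\Pi_s$ depends on $Z$ only through $Y_s$. In terms of mutual information,
$$I(\Pi;Z\mid X)\le\sum_sI(\Pi_s;Z\mid X)=\sum_sI(\Pi_s;Y_s\mid X).$$

Every table has the same number of consistent words, and every word has the same number of consistent tables. Thus $\Gamma_s$ on its own is uniform. Let $\Gamma_s'$ be its part on strings shorter than $L$. Given $\Gamma_s$, the prefix $X$ is uniform among the $2^L$ prefixes consistent with $\Gamma'_s$. Given $\Gamma_s'$, the subtables below these prefixes are independent. A message of $B$ bits carries at most $B$ bits of information about them in total. Since $Y_s$ is independent of $(X,\Gamma'_s)$,
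$$I(\Pi_s;Y_s\mid X)\le I(\Pi_s;Y_s\mid X,\Gamma_s')\le B/2^L.$$
By Pinsker's inequality, the law of $((X,\Pi),Z)$ is within total variation $\sqrt{KB/2^L}\le1/(16n)$ of the product of its two marginals.

The new protocol samples $(X,\Pi)$ with public randomness. Each factor treats its input as $Y_s$. It privately samples the rest of $\Gamma_s$ conditional on $(X,\Pi_s,Y_s)$, and acts arbitrarily if that event is impossible. The factors then run the remaining rounds. Under the true joint law, this sampling would reproduce the original experiment exactly. Under the product law, the payoff therefore changes by at most $1/(16n)$. This proves the claim.

**Conclusion** Suppose that $T\le(n-1)/L$. Removing all $T$ rounds shows that the payoff is at most $1/M+1/16$. By Lemma C.2 and $\lambda\le1/2$, the expected average loss is at least
$$\frac M{4n}\Big(\frac23-\frac18\Big)>\frac M{8n}>\epsilon.$$
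An $\epsilon$-accurate protocol therefore needs $T>(n-1)/L=\Omega\big(M/(\epsilon\log(BM/\epsilon))\big)$. ∎

## F Lower Bound for Pairwise Models

We prove Theorem 5. Let $R\ge1$ be the largest integer with $3\cdot2^R-1\le k$, and let $\ell=\lfloor1/(7\epsilon)\rfloor$. Take a cubic graph with vertex set $V$ and girth greater than $2R+1$.

Each vertex $v$ is a variable with $3\cdot2^R-1$ labels. The labels name *objects*: a special object $\star$, and the vertices within distance $R$ of $v$. The names are assigned by independent uniform bijections at the vertices.

Replace each graph edge $uv$ by a path of $\ell$ pairwise factors, whose inner variables use the names of $u$. Each factor scores $1$ if its two labels name the same object, and $0$ otherwise. Choosing $\star$ everywhere gives $f^*=W=3\ell|V|/2$.

The total loss along the path from $u$ to $v$ is at least $\frac12\sum_c|\nu_u(c)-\nu_v(c)|$, where $c$ ranges over objects. For $c\ne\star$, the function $v\mapsto\nu_v(c)$ is supported on a ball that induces a tree. Each superlevel set $U$ therefore has at least $3|U|-2|U|=|U|$ outgoing edges. Integrating over levels and summing over $c$ gives
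$$W-f(\mu)\ge\frac12\sum_{v\in V}\big(1-\nu_v(\star)\big).$$

Suppose that $T\le2\ell R$. The tables visible from $v$ involve only the names at vertices within distance $R$ of $v$. All these vertices have both objects $\star$ and $v$. Exchanging those two names at all of them preserves the visible tables and the distribution of the names. Hence $\mathbb E\,\nu_v(\star)\le1/2$.

The expected total loss is then at least $|V|/4=W/(6\ell)>\epsilon W$. An $\epsilon$-accurate algorithm therefore needs $T>2\ell R=\Omega(\epsilon^{-1}\log k)$. ∎
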